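# Fixed-Point Completion of Essential GRINGO Programs with Recursive Aggregates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harrison, Lifschitz and Raju defined completion for Essential GRINGO, a language with arithmetic, choice rules, constraints, and aggregates in rule bodies. They proved that completion describes the stable models of a finite program if the program is tight. We remove tightness by adding one least fixed point sentence for each recursive component. Over a countable alphabet, the result describes all stable models, finite and infinite, of every finite program whose recursive aggregates are among *count*, *sum*, *sum+*, *min* and *max*, whether they are used convexly or not. It has no auxiliary predicate symbols, and for tight programs it is the original completion. Any Borel aggregate can be treated in the same way, given an auxiliary aggregate name that encodes it. When the recursive predicates have finite extents, counting and arithmetic can replace the fixed points, and the aggregates may be arbitrary. Two counterexamples show that in general neither the fixed points nor the restriction on aggregates can be dropped.

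## 1 Introduction

Completion (Clark 1978) restates a logic program in classical logic, where it can be compared with a specification. Harrison, Lifschitz and Raju (2017) defined it for Essential GRINGO, a fragment of the input language of the grounder GRINGO. Their main result, a descendant of the theorem of Fages (1994), says that the completion of a finite *tight* program describes its stable models. They suggested that the least fixed point operator might extend this result to "almost tight" programs, such as the definition of reachability. We show that, over a countable alphabet, this operator suffices for every finite program of their language that uses the standard aggregates of GRINGO, whatever form its recursion takes.

To see what is involved, take the rule

$$p(1..2)\leftarrow \mathit{count}\{X:p(X)\}\neq 1. \tag{1}$$

Its completed definition forces the extent of $p$ to be $\{1,2\}$, but $\{p(1),p(2)\}$ is not stable. Now add the rule

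$$p(1..2)\leftarrow p(Y). \tag{2}$$

The completed definition has the same models as before, but $\{p(1),p(2)\}$ has become stable. The reason is an argument by cases: if $p$ is empty then (1) applies, and otherwise (2) applies.

Earlier extensions of the completion theorem do not cover recursion of this kind. Fandinno, Lifschitz and Temple (2024) weaken tightness to local tightness, for programs without aggregates. Ordered completion (Asuncion et al. 2012) records the order of derivation in auxiliary predicates. Heuer (2025) adapts it to arbitrary mini-GRINGO programs and captures infinite stable models by level mappings, again without aggregates. Asuncion et al. (2015) extend ordered completion to *convex* aggregates on finite structures, and show that in their setting no larger class can be treated unless NP = coNP. That barrier does not apply here, because our variables range over an infinite set of terms. Fandinno and Hansen (2025) allow non-convex recursion, but the formulas they produce are still read under a stable model semantics.

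There are three difficulties. First, a non-convex aggregate expression, such as the one in (1), does not give a monotone operator on sets of atoms. We use an operator on finite lists of hypotheses, represented by terms. The closest precedent is the translation of disjunctive programs into normal programs over infinite structures by Zhang and Zhang (2014), in which clauses are encoded by domain elements.

Second, an aggregate can be applied to an infinite set, so that finite derivations like theirs are not enough. Our operator describes a tableau calculus (Smullyan 1968) with infinite branching. Its completeness proof is the classical model existence argument. That argument also underlies the theorem that $\Pi^1_1$ relations on countable structures with coding are inductive, due to Kleene and to Barwise, Gandy and Moschovakis (see Moschovakis 1974, Chapter 8), which offers an indirect route to some fixed-point description. Our sentences are read directly from the rules, have quadratic length for the standard aggregates, and disappear when the program is tight.

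Third, the language allows an aggregate name to denote an arbitrary function. We handle all Borel functions, each with the help of one auxiliary aggregate name. We also exhibit a two-valued aggregate with a coanalytic level set for which fixed points are insufficient.

Sections 2–4 review programs, formulas and completion, and introduce fixed points. Sections 5–7 construct the new sentences. The main theorem is stated in Section 8 and illustrated in Section 9. Section 10 eliminates fixed points when recursive predicates have finite extents, and Section 11 presents the counterexamples. Appendix A reviews the semantics of programs, and Appendix B contains the proofs.

## 2 Programs

We use the language of Harrison et al. (2017, Sections 2 and 8.1). Throughout, the alphabet is countable. It includes infinitely many symbolic constants, the operation names $+$ and $\times$, and the five standard aggregate names described below. Numerals are identified with integers.

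*Terms* are built from numerals, symbolic constants, variables, *inf* and *sup* by applying symbolic constants, operation names and the interval symbol. A term is *precomputed* if it contains no variables, operation names or intervals. The set $D$ of precomputed terms is totally ordered, with *inf* first, *sup* last, and the numerals in their usual order. A ground term $t$ has a finite set $[t]\subseteq D$ of values, and $[r]=\{r\}$ for $r\in D$. For a tuple $\mathbf t$, the set $[\mathbf t]$ is the product of the sets of values of its members.

A *literal* is an atom $p(\mathbf t)$ (*positive*) or an expression $\mathit{not}\ p(\mathbf t)$ (*negative*). A *comparison* has the form $t_1\prec t_2$, where $\prec$ is one of $=,\neq,<,>,\le,\ge$. An *aggregate expression* has the form

$$\alpha\{\mathbf t:\mathbf C\}\prec s. \tag{3}$$

Here $\mathbf t$ is a non-empty tuple of terms, the *condition* $\mathbf C$ is a conjunction of literals and comparisons, and $s$ is a variable or a precomputed term. The name $\alpha$ denotes a function $\widehat\alpha$ from sets of non-empty tuples over $D$ to $D$.

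The *standard aggregates* are *count*, *sum*, *sum+*, *min* and *max* (Gebser et al. 2015). The *weight* of a tuple is its first member if that is a numeral, and $0$ otherwise. Call a tuple *relevant* for *sum* if its weight is non-zero, and for *sum+* if its weight is positive. For the other three aggregates every tuple is relevant.

If $T$ contains finitely many relevant tuples, then $\widehat\alpha(T)$ depends only on those tuples. It is their number for *count*, their total weight for *sum* and *sum+*, and their least or greatest first member for *min* and *max* (on the empty set, *sup* and *inf* respectively). Otherwise $\widehat\alpha(T)$ is a constant $\alpha_\infty$, which is $0$ for *sum*, *inf* for *min*, and *sup* for the rest.

The *body* of a rule is a conjunction of literals, comparisons and aggregate expressions. Its *head* is $p(\mathbf t)$ in a *basic rule*, $\{p(\mathbf t)\}$ in a *choice rule*, and empty in a *constraint*. A variable is *local* in a rule if it occurs only between the braces of aggregate expressions, and *global* otherwise. We write $\mathbf U$ for the global variables of the rule under discussion and $\mathbf X$ for its local variables. An *instance* of a rule results from substituting precomputed terms for $\mathbf U$. The *head atoms* of an instance with head $p(\mathbf t)$ or $\{p(\mathbf t)\}$ are the atoms $p(\mathbf r)$ with $\mathbf r\in[\mathbf t]$.

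An *interpretation* is a set of atoms with precomputed arguments. The *vocabulary* of a program $\Gamma$ consists of all such atoms whose predicate symbols $p/n$ occur in $\Gamma$. Stable models are defined in Appendix A.

The vertices of the *dependency graph* of $\Gamma$ are its predicate symbols. There is an edge from $p/n$ to $q/m$ if a rule with $p/n$ in the head has a positive literal with $q/m$ in its body, possibly inside a condition. A *recursive component* is a strongly connected component that contains an edge, possibly a loop. Harrison et al. call $\Gamma$ *tight* if this graph, extended by edges for the negative literals in conditions, is acyclic. Thus a tight program has no recursive components.

Let $K$ be a recursive component. A *$K$-rule* is a rule whose head has its predicate symbol in $K$. A positive literal anywhere in the body of a $K$-rule is *recursive* if its predicate symbol is in $K$. An aggregate expression in a $K$-rule is *recursive* if it contains a recursive literal. For an interpretation $I$, let $I_K$ be the set of its atoms with predicate symbols in $K$.

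## 3 Formulas

We call the formulas of Harrison et al. (2017, Section 8.2) *plain*. They are built by connectives and quantifiers over $D$ from the atomic formulas

$$p(\mathbf{arg}),\qquad \mathit{arg}_1\prec \mathit{arg}_2,\qquad \mathit{arg}\in t.$$

The last of these says that the value of $\mathit{arg}$ belongs to $[t]$. *Arguments* are built from variables, precomputed terms and expressions $\alpha\{\mathbf Z\mid F\}$ by applying symbolic constants. The value of $\alpha\{\mathbf Z\mid F\}$ is $\widehat\alpha(T)$, where $T$ is the set of values of $\mathbf Z$ that satisfy the formula $F$.

We add predicate variables $P$, atomic formulas $P(\mathbf{arg})$, and the least fixed point operator (Moschovakis 1974; Gurevich and Shelah 1986). Given an interpretation and values of its other free variables, a formula $F(P,\mathbf Z)$ determines an operator

$$R\mapsto\{\mathbf r : F(R,\mathbf r)\text{ is true}\}.$$

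If this operator is always monotone, then

$$[\mathbf{lfp}\ P\,\mathbf Z.\ F](\mathbf{arg})$$

is a formula, in which $P$ and $\mathbf Z$ are bound within the brackets. It says that the value of $\mathbf{arg}$ belongs to the least fixed point of the operator. A *sentence* has no free variables of either kind.

For example, we write $Z\mathrel\varepsilon L$ for list membership:

$$[\mathbf{lfp}\ P\,Z L.\ \exists YL'\,(L=\mathit{cons}(Y,L')\land(Z=Y\lor P(Z,L')))](Z,L).$$

For $l\in D$, let $\mathit{set}(l)=\{r: r\mathrel\varepsilon l\}$. Then $\mathit{set}(\mathit{nil})=\emptyset$ and $\mathit{set}(\mathit{cons}(r,l))=\{r\}\cup\mathit{set}(l)$. The sets $\mathit{set}(l)$ are exactly the finite subsets of $D$.

An atom with precomputed arguments is itself a precomputed term. Hence $I_K$ is a subset of $D$, and it is defined in $I$ by

$$\mathit{Atom}_K(A):=\bigvee_{p/n\in K}\exists\mathbf V\,(A=p(\mathbf V)\land p(\mathbf V)).$$

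## 4 Completion

The translation $\phi$ of Harrison et al. is applied to a conjunction term by term. With new variables $\mathbf Z,Z_1,Z_2,Y$, it turns

- $p(\mathbf t)$ into $\exists\mathbf Z(\mathbf Z\in\mathbf t\land p(\mathbf Z))$;
- $\mathit{not}\ p(\mathbf t)$ into $\exists\mathbf Z(\mathbf Z\in\mathbf t\land\neg p(\mathbf Z))$;
- $t_1\prec t_2$ into $\exists Z_1Z_2(Z_1\in t_1\land Z_2\in t_2\land Z_1\prec Z_2)$;
- expression (3) into $\exists Y(\alpha\{\mathbf Z\mid\exists\mathbf X(\mathbf Z\in\mathbf t\land\phi\mathbf C)\}\prec Y\land Y\in s)$.

For a basic rule $p(\mathbf t)\leftarrow\mathit{Body}$, form the formula $\exists\mathbf U(\mathbf V\in\mathbf t\land\phi(\mathit{Body}))$. For a choice rule, add the conjunctive term $p(\mathbf V)$. The *completed definition* of $p/n$ is $\forall\mathbf V(p(\mathbf V)\leftrightarrow F)$, where $F$ is the disjunction of these formulas over the rules with $p/n$ in the head. The *completion* of a finite program consists of the completed definitions of its predicate symbols and the sentences $\forall\mathbf U\neg\phi(\mathit{Body})$ for its constraints.

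Theorem 2 of Harrison et al. states that the stable models of a tight finite program are the models of its completion that are contained in its vocabulary. To go beyond tight programs, we supply one more sentence for each recursive component.

## 5 Convex Components

Expression (3) is *convex* if, for all $v\in D$ and all sets $T_1\subseteq T_2\subseteq T_3$ of tuples of the same length as $\mathbf t$,

$$\widehat\alpha(T_1)\prec v\ \text{ and }\ \widehat\alpha(T_3)\prec v\quad\text{imply}\quad\widehat\alpha(T_2)\prec v.$$

A recursive component is *convex* if all its recursive aggregate expressions are convex. This is the easy case. Its ground counterpart is well understood (Liu and Truszczyński 2006).

Let $K$ be any recursive component. Define $\phi_P$ like $\phi$, except that a recursive literal $p(\mathbf t)$ becomes

$$\exists\mathbf Z(\mathbf Z\in\mathbf t\land p(\mathbf Z)\land P(p(\mathbf Z))).$$

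Let $\mathit{Step}_K(P,A)$ be the disjunction, over all $K$-rules, of the formulas

$$\exists\mathbf U\mathbf V\,(A=p(\mathbf V)\land p(\mathbf V)\land\mathbf V\in\mathbf t\land\phi(\mathit{Body})\land\phi_P(\mathit{Body})),$$

where $p(\mathbf t)$ or $\{p(\mathbf t)\}$ is the head. If $K$ is convex, then $\mathit{Step}_K$ is monotone in $P$ (Lemma 4), and we can form the sentence

$$\forall A\,(\mathit{Atom}_K(A)\to[\mathbf{lfp}\ P\,A.\ \mathit{Step}_K(P,A)](A)). \tag{4}$$

For the usual recursive definition of reachability, (4) says that every pair declared reachable is joined by a path.

## 6 Decomposing Aggregates

For the remaining components we need to break the statement $\widehat\alpha(T)=v$ into statements about individual tuples.

Fix $k\ge1$. *Gates* are the terms $\mathit{all}(r)$ and $\mathit{any}(r)$ with $r\in D$. *Leaves* are the terms $\mathit{yes}(\mathbf q)$ and $\mathit{no}(\mathbf q)$ with $\mathbf q\in D^k$. A *circuit* assigns to each gate a set of gates and leaves, its *inputs*, so that there is no infinite sequence in which each member is an input of the previous one. A set $T\subseteq D^k$ *activates*

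- $\mathit{yes}(\mathbf q)$ if $\mathbf q\in T$, and $\mathit{no}(\mathbf q)$ if $\mathbf q\notin T$;
- $\mathit{all}(r)$ if it activates every input of that gate;
- $\mathit{any}(r)$ if it activates some input of that gate.

The circuit *computes* $\alpha$ if, for all $T\subseteq D^k$ and $v\in D$, the set $T$ activates $\mathit{any}(\mathit{val}(v))$ exactly when $\widehat\alpha(T)=v$.

We call $\alpha$ *decomposable* if, for every $k$, it is computed by a circuit in which the relation "$C'$ is an input of $C$" is defined by a formula $B_{\alpha,k}(C,C')$ without predicate symbols or other free variables.

For a standard aggregate, let $S_l$ be the set of relevant $k$-tuples $\mathbf q$ with $\mathit{tuple}(\mathbf q)\in\mathit{set}(l)$. We use the following circuit, in which the gates not shown have no inputs.

| Gate | Inputs |
|---|---|
| $\mathit{any}(\mathit{val}(v))$ | $\mathit{all}(\mathit{exact}(l))$ whenever $\widehat\alpha(S_l)=v$; also $\mathit{all}(\mathit{infinite})$ if $v=\alpha_\infty$ |
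| $\mathit{all}(\mathit{exact}(l))$ | $\mathit{yes}(\mathbf q)$ for $\mathbf q\in S_l$, and $\mathit{no}(\mathbf q)$ for relevant $\mathbf q\notin S_l$ |
| $\mathit{all}(\mathit{infinite})$ | $\mathit{any}(\mathit{beyond}(l))$ for all $l\in D$ |
| $\mathit{any}(\mathit{beyond}(l))$ | $\mathit{yes}(\mathbf q)$ for relevant $\mathbf q\notin S_l$ |

Circuits are a form of the Borel codes of descriptive set theory. Identify the subsets of a countably infinite set with the points of Cantor space. The *level sets* of $\alpha$ are the sets $\{T\subseteq D^k:\widehat\alpha(T)=v\}$, and $\alpha$ is *Borel* if they are all Borel.

**Proposition 1.** *(a) The standard aggregates are decomposable and Borel. (b) Every Borel aggregate becomes decomposable when one suitably interpreted aggregate name is added to the alphabet.*

## 7 Reasoning by Cases

Let $K$ be a recursive component whose recursive aggregate expressions have decomposable names. Suppose that we try to remove some atoms of $I_K$ from $I$ without violating the reduct of the program. We will write a sentence saying that every such attempt leads to a contradiction.

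The *parts* of a $K$-rule are its body, its recursive aggregate expressions, their conditions, and its recursive literals. Different occurrences are different parts, and a conjunction is distinguished from its conjunctive terms even if it has only one. The *parameters* $\mathbf W$ of a part are $\mathbf U$ for the body and its conjunctive terms, and $\mathbf U,\mathbf X$ for a condition and its conjunctive terms.

Choose pairwise distinct symbolic constants $\mathit{in}$, $\mathit{out}$ and, for every part $e$, $\mathit{true}_e$, $\mathit{false}_e$, $\mathit{node}_e$. The following precomputed terms are *hypotheses*, where $\mathbf w$ and $\mathbf u$ are values of the parameters:

- $\mathit{in}(A)$ and $\mathit{out}(A)$ for $A\in I_K$, read "$A$ is kept" and "$A$ is removed";
- $\mathit{false}_e(\mathbf w)$ for any part $e$, and $\mathit{true}_e(\mathbf w)$ for a literal or condition $e$, which describe $e$ after the removal;
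- $\mathit{node}_e(\mathbf u,c)$ for an aggregate expression $e$ and a gate or leaf $c$, read "the remaining tuples of $e$ activate $c$."

The table below defines the *successors* of a hypothesis. A hypothesis of type $\land$ commits us to all its successors, and one of type $\lor$ to at least one. In rows 6–10, $e$ is $\alpha\{\mathbf t:b\}\prec s$ and $k$ is the length of $\mathbf t$. The variables $\mathbf V,\mathbf Z,Y,C$ are new.

| | Hypothesis | Type | Successor | Proviso | Parts |
|---|---|---|---|---|---|
| 1 | $\mathit{out}(p(\mathbf V))$ | $\land$ | $\mathit{false}_b(\mathbf U)$ | $p(\mathbf V)\land\mathbf V\in\mathbf t\land\phi b$ | $b$ is the body of a $K$-rule with head $p(\mathbf t)$ or $\{p(\mathbf t)\}$ |
| 2 | $\mathit{false}_b(\mathbf W)$ | $\lor$ | $\mathit{false}_e(\mathbf W)$ | $\top$ | $e$ is a recursive conjunctive term of a body or condition $b$ |
| 3 | $\mathit{true}_b(\mathbf W)$ | $\land$ | $\mathit{true}_e(\mathbf W)$ | $\top$ | $e$ is a recursive conjunctive term of a condition $b$ |
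| 4 | $\mathit{false}_e(\mathbf W)$ | $\land$ | $\mathit{out}(p(\mathbf V))$ | $\mathbf V\in\mathbf t\land p(\mathbf V)$ | $e$ is a literal $p(\mathbf t)$ |
| 5 | $\mathit{true}_e(\mathbf W)$ | $\lor$ | $\mathit{in}(p(\mathbf V))$ | $\mathbf V\in\mathbf t\land p(\mathbf V)$ | $e$ is a literal $p(\mathbf t)$ |
| 6 | $\mathit{false}_e(\mathbf U)$ | $\lor$ | $\mathit{node}_e(\mathbf U,\mathit{any}(\mathit{val}(Y)))$ | $\neg(Y\prec s)$ | |
| 7 | $\mathit{node}_e(\mathbf U,\mathit{all}(Y))$ | $\land$ | $\mathit{node}_e(\mathbf U,C)$ | $B_{\alpha,k}(\mathit{all}(Y),C)$ | |
| 8 | $\mathit{node}_e(\mathbf U,\mathit{any}(Y))$ | $\lor$ | $\mathit{node}_e(\mathbf U,C)$ | $B_{\alpha,k}(\mathit{any}(Y),C)$ | |
| 9 | $\mathit{node}_e(\mathbf U,\mathit{yes}(\mathbf Z))$ | $\lor$ | $\mathit{true}_b(\mathbf U,\mathbf X)$ | $\mathbf Z\in\mathbf t\land\phi b$ | |
| 10 | $\mathit{node}_e(\mathbf U,\mathit{no}(\mathbf Z))$ | $\land$ | $\mathit{false}_b(\mathbf U,\mathbf X)$ | $\mathbf Z\in\mathbf t\land\phi b$ | |

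The table gives two formulas. The formula $\mathit{Next}(H,H')$ is the disjunction, over all rows and all suitable parts, of

$$H=\text{hypothesis}\ \land\ H'=\text{successor}\ \land\ \text{proviso},$$

with all free variables other than $H,H'$ quantified existentially. The formula $\mathit{Dis}(H)$ says that $H$ has one of the finitely many forms of type $\lor$. These include $\mathit{false}_b(\mathbf W)$ for a body $b$ without recursive conjunctive terms, although such a hypothesis has no successors.

Let $\mathit{Refute}_K(P,L)$ be

$$\begin{aligned}
&\exists A\,(\mathit{in}(A)\mathrel\varepsilon L\land\mathit{out}(A)\mathrel\varepsilon L)\\
\lor\ &\exists H\,(H\mathrel\varepsilon L\land\neg\mathit{Dis}(H)\land\exists H'(\mathit{Next}(H,H')\land P(\mathit{cons}(H',L))))\\
\lor\ &\exists H\,(H\mathrel\varepsilon L\land\mathit{Dis}(H)\land\forall H'(\mathit{Next}(H,H')\to P(\mathit{cons}(H',L)))).
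\end{aligned}$$

Thus a list is refuted by a clash, by drawing a consequence, or by considering all cases. The variable $P$ occurs only positively and outside aggregates, so the formula is monotone in $P$. The sentence for $K$ is

$$\forall A\,(\mathit{Atom}_K(A)\to[\mathbf{lfp}\ P\,L.\ \mathit{Refute}_K(P,L)](\mathit{cons}(\mathit{out}(A),\mathit{nil}))). \tag{5}$$

## 8 Fixed-Point Completion

A finite program is *admissible* if each of its recursive components either is convex or has only decomposable names in its recursive aggregate expressions. Its *fixed-point completion* consists of

- its completion,
- sentence (4) for each convex recursive component, and
- sentence (5) for each of the other recursive components.

**Theorem 1.** *The stable models of an admissible finite program are exactly the models of its fixed-point completion that are contained in its vocabulary.*

By Proposition 1(a), the theorem applies to every finite program whose recursive aggregate expressions use standard aggregates. By Proposition 1(b), it applies to all Borel aggregates once the auxiliary names are added. Non-recursive aggregate expressions are unrestricted. A tight program is admissible and receives no new sentences, so that we recover the theorem of Harrison et al.

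Each part contributes a bounded number of entries to the table. For the standard aggregates, the length of each entry is linear in the length of its rule. The length of the fixed-point completion is then at most quadratic in the length of the program.

## 9 Examples

Let us check (5) for program (1), (2) and $I=\{p(1),p(2)\}$. By symmetry it is enough to refute $\mathit{out}(p(1))$.

Rows 1, 2 and 4, applied to rule (2) with $Y=2$, give $\mathit{out}(p(2))$. Rows 1, 2 and 6, applied to rule (1), give $\mathit{node}_e(\mathit{any}(\mathit{val}(1)))$, where $e$ is its aggregate expression. Row 8 now produces one case for each $l$ such that $S_l$ is a singleton $\{r\}$. In that case row 7 gives $\mathit{node}_e(\mathit{yes}(r))$. If $r\notin\{1,2\}$, this hypothesis of type $\lor$ has no successors, and the case is refuted. Otherwise rows 9, 3 and 5 give $\mathit{in}(p(r))$, which is a clash.

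Our second example, $\Gamma_{\mathrm{wf}}$, uses the saturation technique of Eiter and Gottlob (1995), with a non-convex aggregate in place of disjunction (compare Alviano et al. 2015):

$$\begin{aligned}
&\{\mathit{edge}(X,Y)\},\\
&\mathit{ok}(X)\leftarrow\mathit{count}\{Y:\mathit{pick}(X,Y)\}\neq1,\\
&\mathit{ok}(X)\leftarrow\mathit{pick}(X,Y)\land\mathit{not}\ \mathit{edge}(X,Y),\\
&\mathit{ok}(X)\leftarrow\mathit{pick}(X,Y)\land\mathit{ok}(Y),\\
&\mathit{pick}(X,Y)\leftarrow\mathit{ok}(X).
\end{aligned}$$

The completed definition of $\mathit{pick}/2$ makes the count either $0$ or *sup*. Hence the completion is equivalent to

$$\forall X\,\mathit{ok}(X)\land\forall XY\,\mathit{pick}(X,Y),$$

and says nothing about *edge*. By Theorem 1 and Lemma 8, adding sentence (5) amounts to adding

$$\forall X\,[\mathbf{lfp}\ P\,X.\ \forall Y(\mathit{edge}(X,Y)\to P(Y))](X).$$

The program specifies the graphs that have no infinite walks.

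## 10 Finite Extents

If $I_K$ is finite, then its subsets can be encoded by integers, as in Gödel's $\beta$-function. Let $\mathit{Code}(A)$ be the following plain formula, which has the additional free variables $M,N$:

$$\exists YZ\,(Y=\mathit{count}\{A'\mid\mathit{Atom}_K(A')\land A'\le A\}\ \land\ N\in Z\times(1+Y\times M)).$$

Let $\mathit{Step}_K(\mathit{Code},A)$ be the result of replacing each $P(\mathit{arg})$ in $\mathit{Step}_K(P,A)$ by $\mathit{Code}(\mathit{arg})$, renaming bound variables as needed. Consider the plain sentence

$$\forall MN\,\big(\forall A(\mathit{Step}_K(\mathit{Code},A)\to\mathit{Code}(A))\to\forall A(\mathit{Atom}_K(A)\to\mathit{Code}(A))\big). \tag{6}$$

**Theorem 2.** *Let $\Gamma$ be a finite program with arbitrary aggregates, and let $I$ be a subset of its vocabulary such that $I_K$ is finite for every recursive component $K$. Then $I$ is stable iff it satisfies the completion of $\Gamma$ and sentences (6) for all recursive components.*

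In particular, the language of Harrison et al. already suffices to tell which finite interpretations are stable.

## 11 Limitations

Let $\Sigma$ be a set of sentences, possibly infinite and possibly containing predicate symbols that do not occur in $\Gamma$. We say that $\Sigma$ *describes* $\Gamma$ if the stable models of $\Gamma$ are exactly the intersections of the models of $\Sigma$ with the vocabulary of $\Gamma$.

**Theorem 3.** *No set of plain sentences whose aggregates are Borel describes $\Gamma_{\mathrm{wf}}$.*

Thus the fixed points in Theorem 1 cannot be replaced by orderings or level mappings axiomatized by such sentences, even for a program whose only aggregate is *count*. The next theorem shows that some assumption on aggregates is needed as well.

**Theorem 4.** *There is an aggregate $\gamma$ with values $0$ and $1$, whose level sets for the value $1$ are coanalytic, such that the program*

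$$\{q(X)\},\qquad p(X)\leftarrow q(X),\qquad p(X)\leftarrow\gamma\{Y:p(Y)\}=0 \tag{7}$$

*is not described by any set of sentences, with or without fixed points, in which every aggregate is $\gamma$ or Borel.*

## 12 Conclusion

With the least fixed point operator, completion captures the stable models of all finite Essential GRINGO programs with standard aggregates over a countable alphabet. The operator can be avoided when recursive predicates have finite extents, but not in general.

Two tasks remain. First, the language treated here lacks disjunctive heads and conditional literals, and it would be useful to find rows of the table for them. Second, sentence (5) is rarely readable until it is simplified. For $\Gamma_{\mathrm{wf}}$ the lists disappear entirely, and we would like to have syntactic conditions that guarantee this.

## Appendix A. Semantics of Programs

We recall the translation $\tau$ into infinitary propositional formulas (Harrison et al. 2017, Appendix A). It maps ground literals $p(\mathbf t)$ and $\mathit{not}\ p(\mathbf t)$ to $\bigvee_{\mathbf r\in[\mathbf t]}p(\mathbf r)$ and $\bigvee_{\mathbf r\in[\mathbf t]}\neg p(\mathbf r)$. A ground comparison becomes $\top$ if it is true for some values of its terms, and $\bot$ otherwise. Conjunctions are translated term by term.

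Let $E$ be an expression (3) in an instance of a rule, and let $\Xi$ be the set of all tuples $\mathbf x$ of values for its variables. We indicate substitution by a subscript. A set $\Delta\subseteq\Xi$ *justifies* $E$ if $\widehat\alpha\big(\bigcup_{\mathbf x\in\Delta}[\mathbf t_{\mathbf x}]\big)\prec s$. The formula $\tau E$ is the conjunction, over all $\Delta$ that do not justify $E$, of

$$\bigwedge_{\mathbf x\in\Delta}\tau\mathbf C_{\mathbf x}\to\bigvee_{\mathbf x\in\Xi\setminus\Delta}\tau\mathbf C_{\mathbf x}. \tag{8}$$

An instance of a rule is translated as $\tau(\mathit{Body})\to G$. For a basic rule, $G$ is the conjunction of the head atoms. For a choice rule, it is the conjunction of $A\lor\neg A$ over the head atoms $A$. For a constraint, it is $\bot$. The formula $\tau\Gamma$ is the conjunction of the translations of all instances.

The *reduct* $F^I$ (Truszczynski 2012) commutes with conjunctions and disjunctions and leaves $\bot$ unchanged. The reduct of an atom is the atom itself if it belongs to $I$, and $\bot$ otherwise. The reduct of $F\to G$ is $F^I\to G^I$ if $I\models F\to G$, and $\bot$ otherwise. Here $\neg F$ abbreviates $F\to\bot$. By induction, $I\models F^I$ iff $I\models F$. An interpretation $I$ is a *stable model* of $\Gamma$ if it is a minimal model of $(\tau\Gamma)^I$.

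## Appendix B. Proofs

### B.1 Stable Models and Unfounded Sets

This subsection adapts to our language the familiar characterization of stability by unfounded sets and its localization to components (Leone et al. 1997; Faber 2005).

Fix a finite program $\Gamma$ and an interpretation $I$. For $J\subseteq I$, we define when an expression *holds at $J$*.

- A ground literal $p(\mathbf t)$ holds at $J$ if $p(\mathbf r)\in J$ for some $\mathbf r\in[\mathbf t]$.
- A ground literal $\mathit{not}\ p(\mathbf t)$ holds at $J$ if $p(\mathbf r)\notin I$ for some $\mathbf r\in[\mathbf t]$.
- A ground comparison holds at $J$ if its translation is $\top$.
- A conjunction holds at $J$ if all its conjunctive terms do.
- For an expression $E$ of the form (3) in an instance, let $T_E(J)$ be the union of the sets $[\mathbf t_{\mathbf x}]$ such that $\mathbf C_{\mathbf x}$ holds at $J$. Then $E$ holds at $J$ if both $\widehat\alpha(T_E(J))\prec s$ and $\widehat\alpha(T_E(I))\prec s$.

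The set $T_E(J)$ is monotone in $J$, and whatever holds at $J$ holds at $I$. It is immediate from the definition of $\phi$ that the body of an instance holds at $I$ iff $I$ satisfies its $\phi$-translation. The same is true for ground conditions.

A set $\mathcal U\subseteq I$ is *unfounded* if no instance with a head atom in $\mathcal U$ has a body that holds at $I\setminus\mathcal U$.

**Lemma 1.** *(a) For $J\subseteq I$, the body $b$ of an instance holds at $J$ iff $J\models(\tau b)^I$. (b) $I$ is stable iff $I\models\tau\Gamma$ and $I$ has no non-empty unfounded subset.*

**Proof.** (a) For literals and comparisons, and hence for ground conditions, this follows from the definition of the reduct.

For an aggregate expression $E$, let $\Delta(J)$ be the set of $\mathbf x$ such that $\mathbf C_{\mathbf x}$ holds at $J$. The set $J$ satisfies the reduct of (8) iff $I$ satisfies (8) and $J$ satisfies the implication between the reducts of its two sides. The first requirement fails exactly when $\Delta=\Delta(I)$, and the second exactly when $\Delta=\Delta(J)$. So $J\models(\tau E)^I$ iff both $\Delta(I)$ and $\Delta(J)$ justify $E$, that is, iff $E$ holds at $J$.

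(b) Both sides imply $I\models\tau\Gamma$, so assume this, and let $J\subseteq I$. The body of an instance of a constraint does not hold at $I$, and hence does not hold at $J$. So $J$ satisfies the reduct of that instance.

By (a), $J$ satisfies the reduct of an instance of a choice rule iff, in case its body holds at $J$, all its head atoms that belong to $I$ belong to $J$. The same description applies to a basic rule, because a body that holds at $J$ holds at $I$, and then all head atoms belong to $I$. Therefore $J\models(\tau\Gamma)^I$ iff $I\setminus J$ is unfounded. ∎

**Lemma 2.** *$I$ is stable iff it is contained in the vocabulary of $\Gamma$, satisfies the completion of $\Gamma$, and has no non-empty unfounded subset contained in $I_K$ for a recursive component $K$.*

**Proof.** Call an atom of $I$ *supported* if it is a head atom of an instance whose body holds at $I$. By Lemma 1(a) with $J=I$, the right-to-left halves of the completed definitions, together with the sentences for constraints, express that $I\models\tau\Gamma$. The left-to-right halves, together with containment in the vocabulary, express that all atoms of $I$ are supported. An unsupported atom forms an unfounded singleton. So the "only if" part follows from Lemma 1(b).

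Conversely, suppose that $I$ is contained in the vocabulary and satisfies the completion, but is not stable. By Lemma 1(b) it has a non-empty unfounded subset $\mathcal U$. Among the strongly connected components that contain the predicate symbol of an atom of $\mathcal U$, choose one, $K$, from which no other is reachable. Let $\mathcal U'$ consist of the atoms of $\mathcal U$ with predicate symbols in $K$.

Consider a rule whose head has its predicate symbol in $K$. The predicate symbols of the positive literals in its body, including those in conditions, are reachable from $K$. By the choice of $K$, the sets $I\setminus\mathcal U$ and $I\setminus\mathcal U'$ have the same atoms with these symbols. Hence $\mathcal U'$ is unfounded.

If $K$ were not recursive, none of these symbols would belong to $K$. The bodies in question would then hold at $I\setminus\mathcal U'$ iff they hold at $I$, and the atoms of $\mathcal U'$ would be unsupported. So $K$ is recursive. ∎

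### B.2 Properties of Step

Let $K$ be a recursive component. For $R\subseteq D$, put $\mathcal U_R=I_K\setminus R$ and $J_R=I\setminus\mathcal U_R$. Let $\Phi(R)$ be the set defined in $I$ by $\mathit{Step}_K(R,A)$.

**Lemma 3.** *$\Phi(R)$ consists of the atoms of $I_K$ that are head atoms of instances whose bodies hold at $J_R$. Consequently, $\mathcal U_R$ is unfounded iff $\Phi(R)\subseteq R$.*

**Proof.** Let $P$ denote $R$. The $\phi_P$-translation of a ground literal or comparison from a $K$-rule is true iff that literal or comparison holds at $J_R$. Hence $\phi_PE$ expresses $\widehat\alpha(T_E(J_R))\prec s$, while $\phi E$ expresses $\widehat\alpha(T_E(I))\prec s$. So $\phi(\mathit{Body})\land\phi_P(\mathit{Body})$ expresses that the body holds at $J_R$. This proves the first claim.

It follows that $\mathcal U_R$ is unfounded iff it is disjoint from $\Phi(R)$. Since $\Phi(R)\subseteq I_K$, this is equivalent to $\Phi(R)\subseteq R$. ∎

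**Lemma 4.** *If $K$ is convex, then $\Phi$ is monotone, and $I$ satisfies (4) iff $I_K$ has no non-empty unfounded subset.*

**Proof.** Let $R\subseteq R'$, so that $J_R\subseteq J_{R'}\subseteq I$. A literal, comparison or non-recursive aggregate expression that holds at $J_R$ holds at $J_{R'}$. For a recursive aggregate expression $E$, the same follows from convexity and the inclusions $T_E(J_R)\subseteq T_E(J_{R'})\subseteq T_E(I)$. By Lemma 3, $\Phi$ is monotone.

Its least fixed point is the intersection of all $R$ with $\Phi(R)\subseteq R$. By Lemma 3, this intersection contains $I_K$ iff every unfounded set of the form $\mathcal U_R$ is empty. Every subset of $I_K$ has this form. ∎

### B.3 Proof of Proposition 1

(a) Let $\rho$ be the set of relevant $k$-tuples. The sets $S_l$ are exactly the finite subsets of $\rho$. In the circuit of Section 6, $T$ activates $\mathit{all}(\mathit{exact}(l))$ iff $T\cap\rho=S_l$. It activates $\mathit{all}(\mathit{infinite})$ iff $T\cap\rho$ is contained in no $S_l$, that is, iff $T\cap\rho$ is infinite.

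Hence $T$ activates $\mathit{any}(\mathit{val}(v))$ iff either $T\cap\rho$ is finite and $\widehat\alpha(T\cap\rho)=v$, or $T\cap\rho$ is infinite and $v=\alpha_\infty$. This is equivalent to $\widehat\alpha(T)=v$. The circuit builds each level set from clopen sets by countable unions and intersections, so $\alpha$ is Borel.

The weight of $\mathbf Z$ is the value of $\mathit{sum}\{\mathbf Z'\mid\mathbf Z'=\mathbf Z\}$. Thus $\rho$ is defined by a formula $\mathit{Rel}(\mathbf Z)$ without predicate symbols. The set $S_L$ is defined by $\mathit{Rel}(\mathbf Z)\land\mathit{tuple}(\mathbf Z)\mathrel\varepsilon L$, and $\widehat\alpha(S_L)$ is the value of

$$\alpha\{\mathbf Z\mid\mathit{Rel}(\mathbf Z)\land\mathit{tuple}(\mathbf Z)\mathrel\varepsilon L\}.$$

So each row in the description of the circuit is expressed by a formula, and $B_{\alpha,k}$ is their disjunction.

(b) Call a family of subsets of $D^k$ *representable* if it consists of the sets that activate some fixed gate or leaf of some circuit. The families $\{T:\mathbf q\in T\}$ and their complements are represented by leaves.

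Given countably many representable families, rename the gates of their circuits, preserving types, so that different circuits use disjoint sets of gates. This is possible, with gates to spare, because $D$ is countably infinite. One further gate then represents the union or the intersection of the families. Hence every Borel family is representable.

Represent the level sets of $\alpha$ on $k$-tuples by circuits with disjoint sets of gates, all of the forms $\mathit{all}(n)$ and $\mathit{any}(n)$ with $n$ a numeral. Make the gate or leaf that represents the level set for $v$ the only input of $\mathit{any}(\mathit{val}(v))$. The resulting circuit computes $\alpha$.

Add a name $\beta$. Let $\widehat\beta(\{(k,c,c')\})=1$ when $c'$ is an input of $c$ in the circuit for $k$, and let $\widehat\beta$ be $0$ on all other sets. Then we can take for $B_{\alpha,k}(C,C')$ the formula

$$\beta\{X,Y,Z\mid X=k\land Y=C\land Z=C'\}=1.\qquad ∎$$

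### B.4 Hypotheses and Refutations

Let $K$ be as in Section 7. For $h,h'\in D$, call $h'$ a successor of $h$ if $I\models\mathit{Next}(h,h')$, and call $h$ *disjunctive* if $I\models\mathit{Dis}(h)$. A set $\mathcal M\subseteq D$ is *coherent* if

1. it contains no pair $\mathit{in}(A)$, $\mathit{out}(A)$;
2. it contains all successors of each of its non-disjunctive members; and
3. it contains some successor of each of its disjunctive members.

**Lemma 5.** *A term $l$ belongs to the least fixed point $\Omega$ of $\mathit{Refute}_K$ iff no coherent set includes $\mathit{set}(l)$.*

**Proof.** Let $\Omega'$ be the set of terms $l$ such that no coherent set includes $\mathit{set}(l)$. If $\mathit{set}(l)$ is included in a coherent set, then conditions 1–3 falsify, respectively, the three disjunctive terms of $\mathit{Refute}_K(\Omega',l)$. So $\mathit{Refute}_K(\Omega',l)$ implies $l\in\Omega'$, and hence $\Omega\subseteq\Omega'$.

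Now let $l_0\notin\Omega$. Since $D$ is countable, there is a sequence $(h_n,h'_n)$ in which every pair of elements of $D$ occurs infinitely often. Given $l_n\notin\Omega$, we define $l_{n+1}\notin\Omega$, using the fact that $\mathit{Refute}_K(\Omega,l_n)$ is false.

- If $h_n\in\mathit{set}(l_n)$ is not disjunctive and $h'_n$ is a successor of it, let $l_{n+1}=\mathit{cons}(h'_n,l_n)$. This term is outside $\Omega$ because the second disjunctive term is false.
- If $h_n\in\mathit{set}(l_n)$ is disjunctive, then it has a successor $h'$ with $\mathit{cons}(h',l_n)\notin\Omega$, because the third disjunctive term is false. Let $l_{n+1}=\mathit{cons}(h',l_n)$.
- Otherwise let $l_{n+1}=l_n$.

Let $\mathcal M$ be the union of the increasing sets $\mathit{set}(l_n)$. A violation of condition 1 would occur in some $\mathit{set}(l_n)$ and put $l_n$ into $\Omega$. Conditions 2 and 3 hold because, for $h\in\mathcal M$, every pair $(h,h')$ is considered after $h$ has entered the list. So $\mathcal M$ is coherent and includes $\mathit{set}(l_0)$. ∎

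Next we make the intended meaning of hypotheses precise. Let $\mathcal U\subseteq I_K$ and $J=I\setminus\mathcal U$. We define which hypotheses are *correct for* $\mathcal U$.

- $\mathit{out}(A)$ is correct if $A\in\mathcal U$, and $\mathit{in}(A)$ is correct otherwise.
- For a literal $e$, $\mathit{true}_e(\mathbf w)$ is correct if $e_{\mathbf w}$ holds at $J$, and $\mathit{false}_e(\mathbf w)$ is correct otherwise.
- For an aggregate expression $e$, put $T=T_{e_{\mathbf u}}(J)$. Then $\mathit{false}_e(\mathbf u)$ is correct if $\widehat\alpha(T)\prec s_{\mathbf u}$ is false, and $\mathit{node}_e(\mathbf u,c)$ is correct if $T$ activates $c$.
- For a body or condition $b$, $\mathit{false}_b(\mathbf w)$ is correct if $\mathit{false}_e(\mathbf w)$ is correct for some recursive conjunctive term $e$ of $b$. For a condition $b$, $\mathit{true}_b(\mathbf w)$ is correct otherwise.

**Lemma 6.** *(a) Let $h$ be a hypothesis not of the form $\mathit{in}(A)$ or $\mathit{out}(A)$. If $h$ is disjunctive, it is correct iff some successor is correct. If not, it is correct iff all its successors are correct.*

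*(b) $\mathcal U$ is unfounded iff, for every $A\in\mathcal U$, all successors of $\mathit{out}(A)$ are correct.*

**Proof.** We first show that, for a body or condition $b$,

$$\text{if $b_{\mathbf w}$ holds at $I$, then it fails to hold at $J$ iff $\mathit{false}_b(\mathbf w)$ is correct.} \tag{9}$$

Since $I$ and $J$ differ only within $I_K$, the non-recursive conjunctive terms of $b_{\mathbf w}$ hold at $J$. For a recursive literal $e$, failure at $J$ is by definition the correctness of $\mathit{false}_e(\mathbf w)$. A recursive aggregate expression $E$ that holds at $I$ fails at $J$ iff $\widehat\alpha(T_E(J))\prec s$ is false. This proves (9).

(a) Rows 2 and 3 restate the definition of correctness for conjunctions. Rows 4 and 5 reflect the fact that a ground literal $p(\mathbf t)$ holds at $J$ iff some $p(\mathbf r)$ with $\mathbf r\in[\mathbf t]$ is in $I$ and not in $\mathcal U$. For row 6, $T$ activates $\mathit{any}(\mathit{val}(v))$ just for $v=\widehat\alpha(T)$. Rows 7 and 8 restate the definition of activation.

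For rows 9 and 10, a tuple $\mathbf q$ belongs to $T_{e_{\mathbf u}}(J)$ iff there is $\mathbf x$ such that $\mathbf q\in[\mathbf t_{\mathbf u,\mathbf x}]$ and $b_{\mathbf u,\mathbf x}$ holds at $J$. By (9), $b_{\mathbf u,\mathbf x}$ holds at $J$ iff it holds at $I$ and $\mathit{true}_b(\mathbf u,\mathbf x)$ is correct. This is the claim for row 9. Negating both sides gives the claim for row 10.

(b) The successors of $\mathit{out}(A)$ correspond to the instances with head atom $A$ whose bodies hold at $I$. The bodies of the other instances with head atom $A$ do not hold at $J$. It remains to apply (9). ∎

**Lemma 7.** *An atom $A\in I_K$ belongs to an unfounded subset of $I_K$ iff $\mathit{out}(A)$ belongs to a coherent set.*

**Proof.** Let $\mathcal U\subseteq I_K$ be unfounded, with $A\in\mathcal U$. The set of hypotheses correct for $\mathcal U$ contains $\mathit{out}(A)$ and satisfies condition 1. Since hypotheses $\mathit{in}(A')$ are non-disjunctive and have no successors, Lemma 6 gives conditions 2 and 3.

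Conversely, let $\mathcal M$ be coherent and contain $\mathit{out}(A)$. Successors of hypotheses are hypotheses, so we may discard all other members of $\mathcal M$. Put

$$\mathcal U=\{A'\in I_K:\mathit{out}(A')\in\mathcal M\}.$$

By this definition and condition 1, the members of $\mathcal M$ of the forms $\mathit{in}(A')$ and $\mathit{out}(A')$ are correct for $\mathcal U$.

There is no infinite chain of successors that uses only rows 2–10. Indeed, such a chain can only move forward through the following stages: a body, an aggregate expression, nodes of its circuit, a condition, a literal, and finally $\mathit{in}$ or $\mathit{out}$. It can stay at the same stage only inside the circuit, which has no infinite chains of inputs.

We may therefore use induction along these rows. By conditions 2 and 3 and Lemma 6(a), every member of $\mathcal M$ is correct for $\mathcal U$. For $A'\in\mathcal U$, all successors of $\mathit{out}(A')$ belong to $\mathcal M$, so they are correct. By Lemma 6(b), $\mathcal U$ is unfounded, and it contains $A$. ∎

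### B.5 Proof of Theorem 1

By Lemma 2, it suffices to show that $I$ satisfies the sentence added for a recursive component $K$ iff $I_K$ has no non-empty unfounded subset.

For convex $K$ this is Lemma 4. Otherwise the sentence is (5). By Lemma 5, it says that there is no $A\in I_K$ for which $\mathit{out}(A)$ belongs to a coherent set. By Lemma 7, this means that no atom belongs to an unfounded subset of $I_K$. ∎

### B.6 Proof of Theorem 2

By Lemma 2, it suffices to show that $I$ satisfies (6) iff $I_K$ has no non-empty unfounded subset. For any values of $M$ and $N$, the formula $\mathit{Code}$ defines a set $R\subseteq D$. By Lemma 3, (6) says that for each of these sets $R$, if $\mathcal U_R$ is unfounded then it is empty. So we need only check that every subset of $I_K$ has the form $R\cap I_K$ for such an $R$.

Let $A_1<\dots<A_m$ be the elements of $I_K$. For integer values of $M$ and $N$, the formula $\mathit{Code}(A_i)$ says that $1+iM$ divides $N$.

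Take $M=m!$. The numbers $1+iM$ with $1\le i\le m$ are greater than $1$. They are pairwise coprime, since a prime dividing both $1+iM$ and $1+jM$, with $i<j$, would divide $(j-i)M$ and hence $M$, which is impossible. Given $Q\subseteq\{1,\dots,m\}$, take $N=\prod_{i\in Q}(1+iM)$. Then $R\cap I_K=\{A_i:i\in Q\}$. ∎

### B.7 Proofs of Theorems 3 and 4

We use the following facts about boldface pointclasses (Kechris 1995, Sections 14, 27 and 37).

- The class of analytic sets and the class $\boldsymbol\Sigma^1_2$ contain the Borel sets. They are closed under countable unions, countable intersections, and continuous images and preimages.
- The set of trees on $\mathbb N$ without infinite branches is not analytic.
- The class $\boldsymbol\Delta^1_2$, of sets that belong to $\boldsymbol\Sigma^1_2$ together with their complements, contains all analytic and all coanalytic sets.
- There is a coanalytic set $G\subseteq2^{\mathbb N}\times2^{\mathbb N}$ such that $\{z:\text{there is no $x$ with }(z,x)\in G\}$ is not in $\boldsymbol\Sigma^1_2$.

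**Lemma 8.** *A subset $I$ of the vocabulary of $\Gamma_{\mathrm{wf}}$ is stable iff it contains all ok-atoms and all pick-atoms, and there is no sequence $x_0,x_1,\dots$ with $\mathit{edge}(x_i,x_{i+1})\in I$ for all $i$.*

**Proof.** By Lemma 2 and the calculation of the completion in Section 9, we may assume that $I$ contains all *ok*-atoms and *pick*-atoms. Then $I\models\tau\Gamma_{\mathrm{wf}}$. By Lemma 1(b), we must show that a non-empty unfounded set exists iff there is an infinite walk.

Let $\mathcal U$ be non-empty and unfounded, and put $W=\{x:\mathit{ok}(x)\in\mathcal U\}$. By the first rule, $\mathcal U$ has no *edge*-atoms. By the last rule, $\mathit{pick}(x,y)\in\mathcal U$ implies $x\in W$. So $W$ is non-empty.

Let $x\in W$. The body of the second rule holds at $I$, where the count is *sup*, and fails at $I\setminus\mathcal U$. So there is exactly one $y$ with $\mathit{pick}(x,y)\notin\mathcal U$. The third rule gives $\mathit{edge}(x,y)\in I$, and the fourth gives $y\in W$. Hence there is an infinite walk.

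Conversely, suppose that the set $W$ of starting points of infinite walks is non-empty. For $x\in W$, choose $f(x)\in W$ with $\mathit{edge}(x,f(x))\in I$. Let

$$\mathcal U=\{\mathit{ok}(x):x\in W\}\cup\{\mathit{pick}(x,y):x\in W,\ y\ne f(x)\}.$$

For $x\in W$, the only atom $\mathit{pick}(x,y)$ in $I\setminus\mathcal U$ has $y=f(x)$. Also $\mathit{edge}(x,f(x))\in I$, and both $\mathit{ok}(f(x))$ and $\mathit{ok}(x)$ are in $\mathcal U$. So the bodies of all instances of the last four rules with $X=x$ fail at $I\setminus\mathcal U$, and $\mathcal U$ is unfounded. ∎

The next lemma is a standard pointclass computation.

**Lemma 9.** *(a) The models of a plain sentence with Borel aggregates form a Borel set. (b) The models of any sentence whose aggregates have $\boldsymbol\Delta^1_2$ level sets form a $\boldsymbol\Delta^1_2$ set.*

**Proof.** Fix values for the free object variables. Let $\xi$ range over interpretations together with values of the free predicate variables. We show by simultaneous induction that the set of $\xi$ satisfying a formula, and the set of $\xi$ giving an argument a specified value, belong to the class in question. Both classes contain the clopen sets and are closed under complements and countable unions. Since $D$ is countable, only aggregates and fixed points need attention.

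For $\alpha\{\mathbf Z\mid F\}$, let $T(\xi)$ be the set of tuples satisfying $F$. In case (a), each coordinate of the map $\xi\mapsto T(\xi)$ is Borel. So the map is Borel, and so are the preimages of the level sets. In case (b), the relation $T=T(\xi)$ is a countable intersection of $\boldsymbol\Delta^1_2$ relations. Then both

$$\exists T\,(T=T(\xi)\land\widehat\alpha(T)=v)\quad\text{and}\quad\exists T\,(T=T(\xi)\land\widehat\alpha(T)\ne v)$$

are $\boldsymbol\Sigma^1_2$ conditions, and they are complementary.

For a fixed point, let $\Psi_\xi$ be the monotone operator. By the induction hypothesis, $\mathbf r\in\Psi_\xi(R)$ is a $\boldsymbol\Delta^1_2$ condition on $(\xi,R)$. A tuple $\mathbf r$ is outside the least fixed point iff there is $R$ with $\Psi_\xi(R)\subseteq R$ and $\mathbf r\notin R$. This is a $\boldsymbol\Sigma^1_2$ condition.

The tuple is inside the least fixed point iff there are a set $R\ni\mathbf r$ and a well-founded relation $\lhd$ on $R$ such that

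$$\mathbf y\in\Psi_\xi(\{\mathbf y':\mathbf y'\lhd\mathbf y\})\quad\text{for all }\mathbf y\in R.$$

For necessity, order the least fixed point by the stage at which tuples enter it. For sufficiency, use monotonicity and induction along $\lhd$. Well-foundedness is coanalytic, so this condition is $\boldsymbol\Sigma^1_2$ too. ∎

**Proof of Theorem 3.** There are only countably many sentences. If a set of plain sentences with Borel aggregates described $\Gamma_{\mathrm{wf}}$, then by Lemma 9(a) the stable models would form a continuous image of a Borel set, and hence an analytic set.

Identify the finite sequences of natural numbers with distinct elements of $D$. For a tree $\Theta$ on $\mathbb N$, let $I_\Theta$ consist of all *ok*-atoms, all *pick*-atoms, and the atoms $\mathit{edge}(\sigma,\sigma')$ such that $\sigma'\in\Theta$ is a child of $\sigma$. The map $\Theta\mapsto I_\Theta$ is continuous. By Lemma 8, $I_\Theta$ is stable iff $\Theta$ has no infinite branch. So the set of such trees would be analytic, a contradiction. ∎

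**Proof of Theorem 4.** Take $G$ as above, and distinct symbolic constants $a,b$. For $z,x\in2^{\mathbb N}$, put

$$Q_z=\{a(n,z(n)):n\in\mathbb N\},\qquad T_{z,x}=Q_z\cup\{b(n,x(n)):n\in\mathbb N\}.$$

Let $\widehat\gamma$ be $1$ on the sets $T_{z,x}$ with $(z,x)\in G$, viewed as sets of 1-tuples, and $0$ on all other sets. The map $(z,x)\mapsto T_{z,x}$ is a homeomorphism onto a closed set, so the image of $G$ is coanalytic. In particular, all level sets of $\gamma$ are $\boldsymbol\Delta^1_2$. Note that $\widehat\gamma(D)=0$.

The interpretation

$$I_z=\{q(r):r\in Q_z\}\cup\{p(r):r\in D\}$$

depends continuously on $z$ and satisfies the $\tau$-translation of (7). By the choice rule, its unfounded subsets contain no $q$-atoms. A non-empty set $\{p(r):r\in D\setminus T\}$ is unfounded iff $Q_z\subseteq T$ and $\widehat\gamma(T)=1$, and the last condition itself guarantees $T\neq D$. Moreover, $Q_z\subseteq T_{z',x}$ iff $z'=z$. By Lemma 1(b), $I_z$ is stable iff there is no $x$ with $(z,x)\in G$. Hence the set of stable models of (7) is not in $\boldsymbol\Sigma^1_2$.

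By Lemma 9(b), the models of any set of sentences of the kind mentioned in the theorem form a countable intersection of $\boldsymbol\Delta^1_2$ sets. Their intersections with the vocabulary of (7) therefore form a $\boldsymbol\Sigma^1_2$ set. So no such set of sentences describes (7). ∎
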